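# Two Entries per Record Identify Smooth Post-Nonlinear Causal Flows with Generic Rough Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Hoang et al. (2026) recover a causal normalizing flow with a known graph from data missing at random, provided that each variable is sometimes observed together with all of its parents. We show that two observed entries per record can suffice, however many parents there are and however they interact. We study additive-noise and post-nonlinear flows without latent confounding. The mechanisms are nonparametric, with sufficiently many bounded derivatives. The noise densities are unknown and generic of finite smoothness: their logarithms carry independent Matérn perturbations of any positive size.

With probability one, the marginals on the nodes and edges of a known graph determine all structural equations on the support of the data. Without the graph, the bivariate marginals do so, and under full support they also determine the graph and all counterfactuals. In general, no edge or pair, respectively, can be omitted. For Gaussian or other infinitely smooth noise, whole families remain necessary in the worst case. For additive models with bounded noise and a known graph, recovery is Hölder stable, with a small exponent. The proofs rest on a rigidity theorem: a sufficiently smooth function of generic rough noise is determined by its distribution.

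## 1 Introduction

Causal Normalizing Flows (CNFs) (Javaloy et al., 2023) answer interventional and counterfactual queries from a model fitted to observational data. Hoang et al. (2026) train them on incomplete records through the observed-data likelihood, a method they call MissCNF. Their recovery guarantee needs no complete record. It does need the graph, and it needs *causal-family positivity*: each variable must be observed jointly with all of its parents. For a variable with $k$ parents, some records must show $k+1$ entries.

How much must be observed at once? Suppose that $Y=f(X_1,\dots,X_k)+\text{noise}$ and that each record shows $Y$ and a single $X_i$. We then see a few functions of two variables and want a function of $k$ variables. This looks impossible unless the interactions in $f$ are restricted. Accordingly, work on overlapping variable sets has settled for equivalence classes of graphs (Tillman & Spirtes, 2011), or has assumed mechanisms that are linear (Huang et al., 2020) or additive across parents (Suzuki et al., 2026).

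We show that counting variables gives the wrong answer when the mechanisms are much smoother than the noise densities. The fine irregularities of the densities pass through the mechanisms and leave traces in the marginals. A different smooth mechanism would move these traces, and smooth mechanisms have too few degrees of freedom to put them all back.

We make four contributions.

1. We prove that a sufficiently smooth function of generic rough noise is determined by its law (Section 3.1).
2. For smooth post-nonlinear flows with such noise, we replace causal-family positivity by *edge positivity*. Under *pair positivity*, the graph need not be known (Section 3.2).
3. For additive models with bounded noise and a known graph, we prove Hölder stability, and a polynomial rate when data are missing completely at random (Section 3.3).
4. We show that neither the coverage conditions nor the smoothness gap can be dropped (Section 4).

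## 2 Background

**Structural causal models.** Let $G$ be a DAG on $V=\{1,\dots,d\}$, with $d\ge2$, numbered in topological order. The true model is
$$X_j=T_j(X_{\mathrm{pa}(j)},U_j),\qquad \partial T_j/\partial u_j>0,$$
with independent noises $U_j\sim\nu_j$. Solving the equations gives $X=F(U)$. We write $\nu=\bigotimes_j\nu_j$.

Let $\mathcal C^s$ be the class of real functions on a Euclidean space whose partial derivatives of orders $1,\dots,s$ are continuous and bounded. Let $\|f\|_s$ be the maximum of $|f(0)|$ and the suprema of these derivatives. The class is closed under sums and composition, and it places no restriction on interactions. We say *smooth* for membership in $\mathcal C^{s_0}$, where $s_0$ is the finite order in Theorem 1. The model is a *smooth CNF* if every $T_j$ is smooth.

**Post-nonlinear flows.** A *smooth post-nonlinear flow* on a DAG $G'$ has equations
$$k_j(X'_j)=f_j(X'_{\mathrm{pa}'(j)})+e_j .$$
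Here $f_j$ and $k_j$ are smooth, $k_j$ is a bijection of $\mathbb R$ with positive derivative, and the $e_j$ are independent with **arbitrary** laws (cf. Zhang & Hyvärinen, 2009). The flow is *additive* if every $k_j$ is the identity. If the $e_j$ have positive continuous densities, one componentwise layer turns it into a CNF with a Gaussian base.

**Rough noise.** For each $j$, let $I_j$ be $\mathbb R$ or a compact interval, and put $I=\prod_jI_j$. Fix a density $\nu_j^0$ that is continuous and positive on $I_j$, vanishes elsewhere, and satisfies $\int e^{c|u|}\nu^0_j<\infty$ for some $c>0$. Set
$$\nu_j=\nu_j^0\,e^{W_j}/N_j,\qquad N_j=\int\nu_j^0\,e^{W_j}.$$
The $W_j$ are independent centered Matérn processes. That is, they are stationary Gaussian processes with spectral density a positive multiple of $(1+\ell_j^2t^2)^{-\beta_j}$, where $\ell_j>0$ and $1/2<\beta_j\le\beta$ for an integer $\beta$. This is the logistic Gaussian prior on densities (Lenk, 1988).

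A statement holds *for almost every rough noise* if it holds with probability one under this prior. Since $\nu^0_j$ is arbitrary, this is genericity in the spirit of prevalence (Hunt et al., 1992). The perturbation may have arbitrarily small variance and any prescribed finite number of derivatives.

**Missing mechanisms.** A record shows $x_O$ for a random pattern $O\subseteq V$. The data are Missing At Random (MAR) if $O$ has probability $\pi_O(x_O)$, with $\sum_O\pi_O(x_O)=1$ for all $x$ (Rubin, 1976). They are Missing Completely At Random (MCAR) if each $\pi_O$ is constant. A pattern is *positive* if $\pi_O(X_O)>0$ almost surely.

The *excess risk* $\mathcal E$ of a model is the KL divergence from the true observed-data law to the law that the model produces under the same mechanism. It is the excess population risk of MissCNF (Hoang et al., 2026, proof of Theorem 1).

## 3 Method

We first prove rigidity when the noise law is known. We then eliminate the unknown noise laws and the unknown graph, and finally quantify the recovery.

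### 3.1 Rigidity of Smooth Maps of Rough Noise

Let $U,\tilde U$ be independent draws from $\nu$. Let $\Sigma$ be the group of $2^d$ maps that exchange $u_j$ and $\tilde u_j$ for some set of indices $j$. These swaps preserve $\nu\otimes\nu$. The next theorem says that they are the only reason for two smooth functions to have the same law.

Let $\mathcal T$ be the set of $g\in C^{2d+2}(\mathbb R)$ whose derivatives of orders $0,\dots,2d+2$ are bounded by one. For $\Phi,\Psi:\mathbb R^{2d}\to\mathbb R$, define
$$M_g(z)=\sum_{\sigma\in\Sigma}\big[g(\Phi(\sigma z))-g(\Psi(\sigma z))\big],\qquad \mathrm{disc}(\Phi,\Psi)=\sup_{g\in\mathcal T}\big|\mathbb E\,g(\Phi(U,\tilde U))-\mathbb E\,g(\Psi(U,\tilde U))\big| .$$

> **Theorem 1 (Rigidity).** There are $s_0=O(d^3\beta)$ and $\gamma_0>0$, depending only on $d$ and $\beta$, such that the following hold for almost every rough noise.
>
> (a) For all smooth $\Phi,\Psi$, if $\Phi(U,\tilde U)$ and $\Psi(U,\tilde U)$ have the same law, then for every $z\in I\times I$ the lists $(\Phi(\sigma z))_\sigma$ and $(\Psi(\sigma z))_\sigma$ agree up to order. In particular, two smooth functions of $U$ with the same law are equal on $I$.
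>
> (b) If $I$ is compact, then for every $B$ there is $C<\infty$, depending on $\nu$, such that whenever $\|\Phi\|_{s_0},\|\Psi\|_{s_0}\le B$,
> $$\sup_{g\in\mathcal T,\ z\in I\times I}|M_g(z)|\le C\,\mathrm{disc}(\Phi,\Psi)^{\gamma_0}.$$
> (Proof in Appendix A.1.)

One null set serves all $\Phi$ and $\Psi$, so they may be chosen after seeing $\nu$.

The proof compares two counts. For a fixed pair, agreement of the laws to precision $\eta^\kappa$ forces $1/\eta$ independent coincidences in the noise densities. This has probability at most $e^{-c/\eta}$. Up to the same precision, there are only $e^{o(1/\eta)}$ smooth pairs of bounded norm.

### 3.2 MAR: Identification from Pairs

The fitted noise laws are unrestricted, so they cannot be included in this count. We remove them algebraically. Suppose that $(X_i,Z)$ has the law of $(X_i,H+e)$, where $Z$ and $H$ are functions of $U$ and $e$ is independent of $U$. With tildes denoting an independent copy,
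$$X_i-\tilde X_i+Z+\tilde H\ \overset d=\ X_i-\tilde X_i+H+\tilde H+e\ \overset d=\ X_i-\tilde X_i+H+\tilde Z. \tag{1}$$
The outer expressions do not involve $e$, and Theorem 1 applies to them.

> **Theorem 2 (Identification from pairs).** For almost every rough noise, the following holds for every true smooth CNF and every smooth post-nonlinear flow. Suppose that either
>
> (a) $G'=G$, and the two models have the same marginal on every node and every edge of $G$; or
>
> (b) $G'$ is arbitrary, and all bivariate marginals of the two models agree.
>
> Then the joint laws agree. Moreover, there are strictly increasing functions $\rho_j$ such that $e_j\overset d=\rho_j(U_j)$ and
> $$k_j(x_j)-f_j(x_{\mathrm{pa}'(j)})=\rho_j(u_j)\qquad\text{for all }u\in I,\ x=F(u). \tag{2}$$
> (Proof in Appendix A.2.)

We call such models *equivalent*: on the support of the data they have the same structural equations, up to a relabelling of each noise. Suppose the support is full, meaning $F(I)=\mathbb R^d$, as it is for an additive truth with $I=\mathbb R^d$. Then (2) holds everywhere, so the two models have the same minimal graph and the same interventional and counterfactual distributions.

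The truth is not assumed to be post-nonlinear. If a smooth post-nonlinear flow fits the pairs exactly, it is correct.

**Definition 1 (Positivity conditions).** *Node positivity* holds if every node lies in a positive pattern. *Edge positivity* holds if, in addition, every edge of $G$ lies in a positive pattern. *Pair positivity* holds if every pair of nodes does.

Causal-family positivity implies edge positivity. All three conditions of Definition 1 can hold when no record shows more than two entries.

> **Corollary 1 (Recovery under MAR).** For almost every rough noise, let the truth be a smooth CNF and let the data be MAR. Consider any model that reproduces the observed-data law under some MAR mechanism. This includes every minimizer of the excess risk over a class that contains the truth.
>
> (a) If it is a smooth post-nonlinear flow on $G$ and edge positivity holds, it is equivalent to the truth.
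>
> (b) If it is a smooth post-nonlinear flow on any DAG and pair positivity holds, it is equivalent to the truth.
>
> (c) If it is any smooth CNF, on any DAG, with the true base law $\nu$, and node positivity holds, then its map from noise to data equals $F$ on $I$.
>
> (Proof in Appendix A.2.)

### 3.3 Stability and Rates

Now let the truth be additive, $X_j=f^*_j(X_{\mathrm{pa}(j)})+U_j$, and let $I$ be compact. Let $\mathcal M_B$ be the class of additive flows on $G$ with $\|f_j\|_{s_0}\le B$ and $|e_j|\le B$.

For a model in $\mathcal M_B$, let $\delta$ be the largest Wasserstein distance $\mathsf W_1$ between its marginal and the true one, over the nodes and edges of $G$. A constant can be moved between a mechanism and its noise, so we measure the error by
$$\mathrm{err}=\max_j\inf_{c\in\mathbb R}\Big[\sup_{u\in I}\big|(f_j^*-f_j)(F_{\mathrm{pa}(j)}(u))-c\big|+\mathsf W_1(U_j+c,\,e_j)\Big].$$

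> **Theorem 3 (Hölder stability).** Let $I$ be compact, and fix smooth additive mechanisms $f^*_j$ before the noise is drawn. There is $\gamma=\gamma(d,\beta)>0$ such that, for almost every rough noise and every $B$, some $C<\infty$ satisfies $\mathrm{err}\le C\delta^\gamma$ throughout $\mathcal M_B$. Consequently:
>
> (a) Under MAR, if every node and edge lies in a pattern whose probability is bounded away from zero on the support, then $\mathrm{err}\le C'\mathcal E^{\gamma/2}$ throughout $\mathcal M_B$.
>
> (b) Under MCAR and edge positivity, if $\mathcal M_B$ contains the truth, a minimum-distance estimator based on $n$ records has $\mathrm{err}=O_P(n^{-\gamma/4})$.
>
> (Proof in Appendix A.3.)

### 3.4 Comparison to Alternative Identification Results

**Graphical and functional conditions.** Hoang et al. (2026), Lee & Bareinboim (2020) and Tikka et al. (2021) identify distributions or effects from marginals using only the factorization over a known graph. Hoyer et al. (2008), Zhang & Hyvärinen (2009) and Peters et al. (2014) identify the graph of generic additive or post-nonlinear models from the full joint law. Theorem 2(b) starts from bivariate marginals, under a different notion of genericity.

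**Mechanisms with unseen arguments.** Lorentz (1949) characterized the planar sets determined by two projections. Rigollet & Weed (2019) recover a monotone univariate function from uncoupled data with known noise. Guo et al. (2024) use residual moments to learn about the dependence on an unobserved parent. Our mechanisms need not be monotone in the parents, and may have any number of them.

**Sources of the technique.** Barin-Pacela et al. (2024) use discontinuities of a latent density as landmarks that survive a diffeomorphism, with the full joint law observed. Combining a small-ball estimate with a covering bound is the method of generic embedding theorems (Sauer et al., 1991). We use decoupling as in Costello et al. (2006). To our knowledge, the rigidity theorem and its use for identification from pairs are new.

## 4 Sharpness of the Recovery Conditions

Call a set of variables *unseen* if it lies in no pattern that occurs. Call two models *indistinguishable* if their joint laws differ but their marginals agree on every pattern that occurs.

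> **Proposition 1 (Necessity).** Let the true noise densities be positive and continuous on the intervals $I_j$.
>
> (a) If a node or edge of $G$ is unseen, there are indistinguishable additive flows on $G$ with linear mechanisms. If any pair is unseen, there are such flows on some DAG.
>
> (b) Suppose the noise densities are $C^r$ on the $I_j$, where $0\le r\le\infty$, and some family $\{j\}\cup\mathrm{pa}(j)$ is unseen. Then there are indistinguishable additive flows on $G$ that both have these noise laws and have mechanisms in $\mathcal C^{r+1}$.
>
> (Proof in Appendix A.4.)

Consider designs in which each pattern either is positive or never occurs. By part (a), the conditions in Corollary 1(a) and 1(b) are necessary as well as sufficient for recovering every model in the respective class.

Part (b) shows that a smoothness gap is essential. With exactly Gaussian noise, the causal-family condition of Hoang et al. cannot be relaxed, even for infinitely differentiable additive models. After an arbitrarily small generic perturbation of finite smoothness, edges suffice. Families become necessary again if the mechanisms are allowed to have only one more derivative than the noise densities.

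## 5 Conclusions and Limitations

How many variables must be observed together depends on the smoothness of the mechanisms relative to the noise densities. Without a gap, whole causal families are needed in the worst case. For post-nonlinear flows with a large enough gap and generic noise, pairs suffice for every in-degree, and the graph need not be supplied.

**Limitations.** The positive results exclude exactly Gaussian noise, ReLU mechanisms and latent confounding. General location–scale flows are covered only when the base law is known. With bounded noise, mechanisms are recovered only on the support of the data. We prove stability only for additive models with bounded noise and a known graph. Our exponent $\gamma$ is extremely small, and we give no efficient algorithm, so we do not claim accurate recovery at practical sample sizes.

## Appendix A: Proofs

We use three standard facts.

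- **Matérn processes.** $W_j$ has continuous paths. Its Cameron–Martin space is the Sobolev space $H^{\beta_j}(\mathbb R)$, with an equivalent norm (van der Vaart & van Zanten, 2011).
- **Entropy.** For $\Lambda\ge1$, the unit ball of $C^s([-\Lambda,\Lambda]^m)$ has a uniform $\epsilon$-net of log-cardinality at most $C\Lambda^m\epsilon^{-m/s}$ (van der Vaart & Wellner, 1996, Theorem 2.7.1).
- **Decoupling.** Let an event of probability $p$ depend on $k$ independent random elements, and take an independent copy of each. With probability at least $p^{2^k}$, the event holds for all $2^k$ ways of choosing originals or copies. This follows from $k$ applications of Cauchy–Schwarz.

### A.1 Rigidity of Smooth Maps of Rough Noise

Put
$$m=2d,\qquad \kappa=(2m+4)\big(m+2+m(\beta+2)\big)+1,\qquad s_0=m\kappa+1 .$$
We call the $m$ coordinates of $z=(u,\tilde u)$ *slots*, so each noise has two slots. For a set $A$ of slots, let $\partial_A=\prod_{a\in A}\partial_a$.

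List the functions $\Phi\circ\sigma$ and $\Psi\circ\sigma$ as $\varphi_k$, with signs $w_k=+1$ and $w_k=-1$ respectively. Then $M_g=\sum_kw_k\,g(\varphi_k)$ is invariant under swaps, and
$$\sup_{g\in\mathcal T}\Big|\int M_g\,d(\nu\otimes\nu)\Big|=2^d\,\mathrm{disc}(\Phi,\Psi). \tag{3}$$

Fix an integer $B$ and a compact box $J=\prod_jJ_j\subseteq I$ with nonempty interior. Assume $\|\Phi\|_{s_0},\|\Psi\|_{s_0}\le B$. In Lemmas 1–3, constants and the meaning of "sufficiently small" depend only on $d$, $B$, $J$ and the prior. Define
$$\Omega_B=\Big\{\sup_{J_j}|W_j|\le B,\quad N_j\le B,\quad \int e^{|u|/B}d\nu_j\le B\quad\text{for all }j\Big\}.$$
Since $\mathbb E\,e^{W_j(u)}$ is constant in $u$, Fubini's theorem shows that $\bigcup_B\Omega_B$ has probability one.

**Definition 2.** Let $\eta$ be a negative power of two and let $A$ be a nonempty set of slots. An *$(A,\eta)$-witness* is a cube $Q\subseteq J\times J$ of side $\eta$, together with one of the listed functions $\varphi$, such that:

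1. $|\partial_a\varphi|\ge\eta$ on $Q$ for all $a\in A$.
2. Each $\varphi_k$ either is *near*, meaning $|\varphi_k-\varphi|\le\eta^{2m+4}$ on $Q$, or has $\varphi_k(Q)$ at distance at least $\eta$ from $\varphi(Q)$.
3. The signs of the near functions have a nonzero sum $w$.

The pair $(\Phi,\Psi)$ is *$\eta$-exposed* if, for some $A$, it has an $(A,\eta)$-witness and
$$|\partial_b\partial_AM_g|\le\eta^\kappa\ \text{ on }I\times I,\qquad\text{for all }b\notin A,\ g\in\mathcal T. \tag{4}$$

**Lemma 1.** There is $c_0=c_0(d)\ge1$ with the following property. Let $A\neq\emptyset$ and let $\epsilon$ be sufficiently small. If $|\partial_AM_g(z)|\ge\epsilon$ for some $g\in\mathcal T$ and $z\in J\times J$, then there is an $(A,\eta)$-witness with $\epsilon^{c_0}\le\eta\le\epsilon$.

*Proof.* Put $E=2m+4$. Choose a power of two $\eta_0\in(\epsilon^2/2,\epsilon^2]$, and set $\eta_{t+1}=\eta_t^{2E}$. Let $Q_0\subseteq J\times J$ be a cube of side $\eta_0$ containing $z$. Since $\partial_AM_g$ is $C$-Lipschitz, $|\partial_AM_g|\ge\epsilon/2$ on $Q_0$.

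Consider the finite list of all differences $\varphi_k-\varphi_{k'}$ and all partial derivatives $\partial_a\varphi_k$. At stage $t$, call a member *large* if its modulus is at least $\sqrt{\eta_t}/2$ throughout $Q_t$. Call it *negligible* if its modulus is at most $\eta_t^E$ throughout $Q_t$.

If a member is neither, its modulus exceeds $\sqrt{\eta_{t+1}}$ at some point. Choose a cube $Q_{t+1}\subseteq Q_t$ of side $\eta_{t+1}$ containing that point. The member becomes large, and large members stay large. After a number of steps bounded in terms of $d$, we reach a cube $Q$ of side $\eta\ge\epsilon^{c_0}$ on which every member is large or negligible.

Having a negligible difference is an equivalence relation on the $\varphi_k$, because a sum of two negligible functions cannot be large. Each $\varphi_k$ oscillates by at most $C\eta$ on $Q$. Hence functions in different classes have ranges at least $\eta$ apart.

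If $\psi$ is negligible, then $|\partial_{A'}\psi|\le C\eta$ on $Q$ for every set of slots $A'$. Indeed, a mixed difference quotient inside $Q$ with steps $\pm\eta/2$ is at most $C\eta^{E-m}$, and it differs from the derivative by at most $C\eta$.

Suppose that every class either has sign sum zero or contains a function with a negligible partial derivative $\partial_a$, $a\in A$. Replace each $\varphi_k$ by a representative of its class, choosing such a function where there is one. By the chain rule, this changes $\partial_AM_g$ by at most $C\eta$.

Classes with sign sum zero now cancel. For any other representative $\varphi$, each chain-rule term of $\partial_Ag(\varphi)$ contains a factor $\partial_{A'}\partial_a\varphi$ and is therefore $O(\eta)$. Thus $|\partial_AM_g|\le C\eta\le C\epsilon^2$ on $Q$, a contradiction. Some class therefore has a nonzero sign sum and only large partial derivatives in $A$. Any of its members gives a witness. ∎

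**Lemma 2.** Let $h$ be sufficiently small and put $\alpha=h^{\beta+1}$. In each $J_j$, take disjoint intervals $L$ of length $h$. Let $\psi_L$ be a fixed nonzero $C^\infty$ bump with values in $[0,1]$, rescaled to be supported in $L$. Then we may write
$$W_j=W_j^\circ+\alpha\sum_L\xi_L\psi_L,$$
where the $\xi_L$ are standard normal and independent of each other and of $W^\circ=(W_j^\circ)_j$. Moreover,
$$Y_L=\frac1{\alpha h}\int\nu_j^0\,e^{W_j^\circ}\big(e^{\alpha\xi_L\psi_L}-1\big)$$
has a positive derivative in $\xi_L$. This derivative lies in $[1/C,C]$ when $\sup_{J_j}|W_j^\circ|\le B+1$ and $|\xi_L|\le1/\alpha$.

*Proof.* The supports are disjoint, so $\|\alpha\sum_Lc_L\psi_L\|_{H^\beta}\le Ch\,|c|_2$. For small $h$, the map $c\mapsto\alpha\sum_Lc_L\psi_L$ is therefore a contraction into the Cameron–Martin space. Its adjoint is also a contraction. This says that the covariance of $W_j$ minus $\alpha^2\sum_L\psi_L\otimes\psi_L$ is positive semidefinite, and we take that difference as the covariance of $W_j^\circ$.

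The derivative of $Y_L$ is $h^{-1}\int\psi_L\,\nu_j^0\,e^{W^\circ_j+\alpha\xi_L\psi_L}$, which gives the bounds. ∎

**Lemma 3.** For sufficiently small $\eta$ and every fixed $\eta$-exposed pair,
$$\Pr\big(\Omega_B,\ \mathrm{disc}(\Phi,\Psi)\le2\eta^\kappa\big)\le e^{-c/\eta}.$$

*Proof.* Let $A,Q,\varphi,w$ be as in Definition 2. Put $r=\eta^{2m+3}$ and $h=\eta^{2m+4}$. Let $z^0$ denote the values of the slots outside $A$ at some point of $Q$. We regard $\varphi(\cdot,z^0)$ as a function of the slots in $A$.

*Step 1: a separated grid.* For $a\in A$ and $1\le t\le1/\eta$, choose points $z^+_{a,t}$ and $z^-_{a,t}$ independently and uniformly in the middle half of the $a$-th side of $Q$. Their product grid has at most $(2/\eta)^m$ points.

Of two distinct grid points, the first uses a random coordinate that the second does not. By condition 1, their $\varphi$-values are within $r$ with probability at most $4r/\eta^2$. The union bound over all pairs is $O(\eta)$. Likewise, all chosen coordinates are more than $r$ apart, except with probability $O(\eta)$. Fix a choice with both separation properties.

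Let $L^\pm_{a,t}$ be the intervals of length $h$ centered at these coordinates. Apply Lemma 2, assigning each interval to the noise of its slot. Write $\xi^\pm_{a,t}$ and $Y^\pm_{a,t}$ for the resulting variables.

*Step 2: resampling at fixed total mass.* Let $\mathcal F$ be generated by $W^\circ$ and the sums $S_{a,t}=Y^+_{a,t}+Y^-_{a,t}$. The normalizers $N_j$ are $\mathcal F$-measurable, and so is the event
$$\mathcal G=\Big\{\sup_{J_j}|W_j^\circ|\le B+1,\quad N_j\le B,\quad\int_{I_j\setminus J_j}e^{|u|/B}d\nu_j\le B\quad\text{for all }j\Big\}.$$
We have $\Pr(\Omega_B\setminus\mathcal G)\le\Pr(\max|\xi|>1/\alpha)\le e^{-1/\eta}$.

Given $\mathcal F$, the pairs $(\xi^+_{a,t},\xi^-_{a,t})$ are independent. Take conditionally independent copies, marked by a bar, and group the pairs by their slot $a$. Replacing group $a$ by its copy adds a signed measure $\lambda_a$ to the corresponding noise law. This measure has total mass zero, is supported on the intervals of group $a$, and satisfies
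$$\lambda_a(L^+_{a,t})=\alpha h\,(\bar Y^+_{a,t}-Y^+_{a,t})/N_j .$$
Changes from different groups add, since their intervals are disjoint and the $N_j$ do not change.

Let $\mathcal D$ be the event that $\mathrm{disc}\le2\eta^\kappa$ for all $2^{|A|}$ choices of original or copied groups. Conditional decoupling and Jensen's inequality give
$$\Pr(\mathcal G,\ \mathrm{disc}\le2\eta^\kappa)^{2^{|A|}}\le\Pr(\mathcal G\cap\mathcal D). \tag{5}$$

*Step 3: isolating grid points.* On $\mathcal G\cap\mathcal D$, take the alternating sum of $\int M_g\,d(\nu\otimes\nu)$ over these choices. By (3), it is $O(\eta^\kappa)$, uniformly in $g\in\mathcal T$. Since $M_g$ is invariant under swaps, the alternating sum acts on the factor $\nu_j\otimes\nu_j$ as follows.

- If both slots $a,a'$ of noise $j$ lie in $A$, the factor becomes $2\lambda_a\otimes\lambda_{a'}$.
- If only $a$ does, it becomes $2\lambda_a\otimes(\nu_j+\lambda_a/2)$.
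- If neither does, it is unchanged.

Thus each slot in $A$ carries $\lambda_a$, and each other slot carries a probability measure with bounded first moment.

Each $\lambda_a$ has mass zero, total variation at most two, and support in a side of $J\times J$. Integrating a function against $\bigotimes_a\lambda_a$ therefore gives at most $C$ times the supremum of its derivative $\partial_A$. By (4), $\int M_g\,d\bigotimes_a\lambda_a$ is $C\eta^\kappa$-Lipschitz in the remaining slots. We may thus set those slots to $z^0$, and obtain
$$\Big|\int M_g(\cdot,z^0)\,d\bigotimes_{a\in A}\lambda_a\Big|\le C\eta^\kappa\qquad\text{for all }g\in\mathcal T. \tag{6}$$

Let $p_t=(z^+_{a,t})_{a\in A}$. Choose $g_t$ equal to one within $r/3$ of $\varphi(p_t,z^0)$ and to zero beyond distance $r/2$, with $cr^{m+2}g_t\in\mathcal T$.

The measure in (6) is carried by cubes of side $h$ around the grid points. On each such cube, every near function is within $Ch<r/3$ of the value of $\varphi$ at the center. The other functions stay outside the support of $g_t$. By Step 1, $M_{g_t}(\cdot,z^0)$ equals $w$ on the cube around $p_t$ and vanishes on all the other cubes. Since $|w|\ge1$, (6) and the choice of $\kappa$ give, for every $t$,
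$$\prod_{a\in A}\big|\bar Y^+_{a,t}-Y^+_{a,t}\big|\le C\eta^\kappa\,r^{-(m+2)}(\alpha h)^{-m}\le C\eta. \tag{7}$$

*Step 4: independent coincidences.* Condition on $W^\circ$, with $\sup_{J_j}|W^\circ_j|\le B+1$ for all $j$. Fix $(a,t)$ and a constant $K\le1/\alpha$. On the event $\{|\xi^+|,|\xi^-|\le K\}$, Lemma 2 shows that $(Y^+,Y^-)$ has density at most $C$ and that $|S|\le CK$. Writing $p_S$ for the density of $S$,
$$\Pr(|\bar Y^+-Y^+|\le\tau)\le2\Pr(|\xi^+|>K)+\int_{|s|\le CK}p_S(s)\,\frac{2C\tau}{p_S(s)}\,ds\le2\Pr(|\xi^+|>K)+C'K\tau .$$
Choose $K$, and then $\tau\in(0,1)$, so that this is at most $1/(2m)$.

For small $\eta$, (7) forces one of its factors to be at most $\tau$. So (7) has probability at most $1/2$ for each $t$. Given $W^\circ$, these events are independent across $t$. Hence $\Pr(\mathcal G\cap\mathcal D)\le2^{-1/\eta}$, and (5) completes the proof. ∎

**Proof of Theorem 1.** Put $\Lambda=\log^2(1/\eta)$. Cover the $\eta$-exposed pairs of norm at most $B$ by a net consisting of such pairs, with accuracy $\eta^\kappa/4$ in the uniform norm on $[-\Lambda,\Lambda]^m$. Since $s_0>m\kappa$, the log-cardinality can be taken to be at most
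$$C\Lambda^{m+1}\eta^{-m\kappa/s_0}=o(1/\eta).$$
On $\Omega_B$, the mass outside this box is $o(\eta^\kappa)$. Passing to the net therefore changes $\mathrm{disc}$ by at most $\eta^\kappa$. Lemma 3, a union bound and Borel–Cantelli give, almost surely on $\Omega_B$,
$$\mathrm{disc}(\Phi,\Psi)\ge\eta^\kappa\quad\text{for all sufficiently small }\eta\text{ and all }\eta\text{-exposed pairs of norm at most }B. \tag{8}$$
The threshold for $\eta$ may depend on $\nu$. Since the events $\Omega_B$ increase, almost surely (8) holds for all $B$ and all $J$ in a countable exhaustion of $I$. Fix such a $\nu$.

(a) Suppose that $\mathrm{disc}=0$ but some $M_g$ is not identically zero on $I\times I$. Choose $A$ of maximal size such that $\partial_AM_g\not\equiv0$ on $I\times I$ for some $g\in\mathcal T$.

If $A=\emptyset$, every $M_g$ is constant, and hence zero by (3), a contradiction. Otherwise, take $J$ large enough for $J\times J$ to contain a point where $\partial_AM_g\ne0$. Lemma 1 gives witnesses with arbitrarily small $\eta$, and (4) holds by maximality. This contradicts (8).

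So all $M_g$ vanish, which means that the lists agree. For functions of $U$ alone, take $z=(u,u)$.

(b) Take $J=I$ and let $\Delta=\sup_{g,z}|M_g(z)|\le2^{d+1}$. We may assume $\Delta>0$. Put $\epsilon_0=c\Delta$ and $\epsilon_{k+1}=\epsilon_k^{c_0\kappa}$, where $c>0$ is small enough for Lemma 1 and (8) to apply at all scales up to $\epsilon_0$. Choose $A$ of maximal size with $\sup_{g,z}|\partial_AM_g(z)|>\epsilon_{|A|}$. The empty set qualifies, so such an $A$ exists.

If $A=\emptyset$, each $M_g$ oscillates by at most $C\epsilon_1$, which is at most $\Delta/2$ for small $c$. Then (3) gives $\mathrm{disc}\ge2^{-d-1}\Delta$.

Otherwise, Lemma 1 gives a witness with $\eta^\kappa\ge\epsilon_{|A|+1}$, and maximality gives (4). By (8),
$$\mathrm{disc}\ge\epsilon_{m+1}=(c\Delta)^{(c_0\kappa)^{m+1}}.$$
In both cases the claim holds with $\gamma_0=(c_0\kappa)^{-(m+1)}$. ∎

### A.2 MAR: Identification from Pairs

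For a function $H$ on $I$, let $\mathrm{dep}(H)$ be the set of coordinates on which it depends. Fix a noise law for which Theorem 1(a) holds and each $\nu_j$ has an exponential moment.

**Lemma 4.** Let $X,Z,H$ be smooth real functions of $U$, and let $e$ be independent of $U$. If $(X,Z)\overset d=(X,H+e)$, then $\mathrm{dep}(X)\cap\mathrm{dep}(Z-H)=\emptyset$.

*Proof.* Put $R=Z-H$. By (1), the functions
$$\Phi=X-\tilde X+Z+\tilde H,\qquad \Psi=X-\tilde X+H+\tilde Z$$
have the same law. Expanding the squares gives
$$\Phi^2-\Psi^2=2(X-\tilde X)(R-\tilde R)+(Z+\tilde H)^2-(H+\tilde Z)^2 .$$
The full swap exchanges the last two squares, so
$$\sum_\sigma(\Phi^2-\Psi^2)(\sigma z)=2\sum_\sigma\big[(X-\tilde X)(R-\tilde R)\big](\sigma z). \tag{9}$$
By Theorem 1(a), this vanishes on $I\times I$. Integrate it against $\mu\otimes\mu$, where $\mu=\bigotimes_j\mu_j$ is any product law on a finite grid in $I$. We obtain
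$$\mathbb E_\mu[XR]=\mathbb E_\mu X\cdot\mathbb E_\mu R .$$

Suppose that both $X$ and $R$ depend on coordinate $l$, and choose a grid on which both dependences are visible. View the three expectations as polynomials in the free probability weights of the $\mu_j$. In the weights of $\mu_l$, both $\mathbb E_\mu X$ and $\mathbb E_\mu R$ have degree exactly one, so their product has degree two. But $\mathbb E_\mu[XR]$ has degree at most one, a contradiction. ∎

**Proof of Theorem 2.** Evaluate the residuals of the post-nonlinear flow on the true data:
$$Z_j=k_j(F_j),\qquad H_j=f_j(F_{\mathrm{pa}'(j)}),\qquad R_j=Z_j-H_j .$$
These are smooth functions of $u$. We prove that $X_S\overset d=X'_S$ by induction over initial segments $S$ of a topological order of $G'$.

Let $j$ be the next node. If $i\in S$ and the marginals on $\{i,j\}$ agree, the induction hypothesis gives $(F_i,Z_j)\overset d=(F_i,H_j+e_j)$, with $e_j$ independent of $U$. By Lemma 4,
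$$\mathrm{dep}(F_i)\cap\mathrm{dep}(R_j)=\emptyset. \tag{10}$$

In case (b), (10) holds for all $i\in S$. In case (a), it holds for all $i\in\mathrm{pa}(j)$. There $R_j$ is a function of $u_j$ and $F_{\mathrm{pa}(j)}$, so $\mathrm{dep}(R_j)\subseteq\{j\}$. In both cases, $R_j(U)$ is independent of $X_S$.

The marginals of node $j$ agree, so $H_j+R_j\overset d=H_j+e_j$, with independent summands on each side. The function $H_j$ is Lipschitz, so $H_j(U)$ has an exponential moment. Its characteristic function is then analytic near the real line and has isolated zeros. Cancelling it gives $R_j\overset d=e_j$. This completes the induction, and the joint laws agree.

It remains to prove (2). Let $\mathsf A$ be the Jacobian of $x\mapsto(k_j(x_j)-f_j(x_{\mathrm{pa}'(j)}))_j$, and let $\mathsf B$ be the Jacobian of $F$. Each is triangular in its own topological order, with a positive diagonal. The Jacobian $\mathsf A\mathsf B$ of $(R_j)_j$ is therefore invertible, so no $R_j$ is constant.

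In case (b), (10) makes the $d$ nonempty sets $\mathrm{dep}(R_j)$ pairwise disjoint. Hence $\mathrm{dep}(R_j)=\{p(j)\}$ for a permutation $p$. Then
$$0<\mathsf A_{jj}=\partial_{p(j)}R_j\cdot(\mathsf B^{-1})_{p(j),j}.$$
Since $\mathsf B^{-1}$ is lower triangular, $p(j)\ge j$ for every $j$. So $p$ is the identity.

In both cases, $R_j=\rho_j(u_j)$. Its derivative is $\mathsf A_{jj}/(\mathsf B^{-1})_{jj}>0$, which proves (2). ∎

**Proof of Corollary 1.** We recall why the marginal on a positive pattern is identified (cf. Gill et al., 1997). Suppose that $\pi_O\,dP_O=\pi'_O\,dP'_O$ for all $O$. Under this common observed-data law, $\pi'_O/\pi_O$ has mean at most $\sum_O\int\pi'_O\,dP_O=1$. By symmetry, so does its reciprocal. Since $t+1/t\ge2$, with equality only at $t=1$, the ratio equals one almost surely.

If $O$ is positive, the set $\{\pi_O=\pi'_O>0\}$ therefore has full $P_O$-measure, and $P'_O=P_O$ on it. Hence $P'_O=P_O$.

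Parts (a) and (b) now follow from Theorem 2. For (c), apply the last statement of Theorem 1(a) to each coordinate of $F$. Finally, a minimizer over a class containing the truth has $\mathcal E=0$, so it reproduces the observed-data law. ∎

### A.3 Stability and Rates

**Lemma 5.** Let $I$ be compact, and fix a Lipschitz function $H$ and a number $\theta>0$. For almost every rough noise there is $c>0$ such that
$$|\mathbb E\,e^{ik\theta H(U)}|\ge ck^{-\kappa'}\quad\text{for all integers }k\ge1,\qquad \kappa'=d(\beta+2+2^{d+1}).$$

*Proof.* Apply Lemma 2 with $J=I$ and one interval of length $h=c_1/k$ for each noise. Choose $c_1$ so small that $k\theta H$ varies by at most $\pi/3$ on the product of these intervals. Let
$$\chi_k=\int e^{ik\theta H}\prod_j\nu_j^0e^{W_j}.$$
Condition on $W^\circ$ and take independent copies of the $d$ normal variables.

Each replacement changes an unnormalized density by a function of one sign, supported on its interval. The alternating sum of $\chi_k$ over originals and copies therefore has modulus at least $\tfrac12(\alpha h)^d\prod_j|\bar Y_j-Y_j|$. This is almost surely positive, so decoupling gives $\Pr(\chi_k=0)=0$.

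If all $2^d$ values have modulus at most $(\alpha h\tau)^d$, then $|\bar Y_j-Y_j|\le4\tau$ for some $j$. Also $\Pr(\max|\xi|>1/\alpha)\le Ce^{-k}$. Decoupling and Lemma 2 now give
$$\Pr\big(\Omega_B,\ |\chi_k|\le(\alpha h\tau)^d\big)\le(C\tau+Ce^{-k})^{2^{-d}}+Ce^{-k}.$$
With $\tau=k^{-2^{d+1}}$, this is summable in $k$. Apply Borel–Cantelli, let $B\to\infty$, and divide by $\prod_jN_j$. ∎

**Proof of Theorem 3.** We may take $B$ to be an integer. All variables are uniformly bounded over $\mathcal M_B$, so we may also assume $\delta\le1$.

Call a quantity *controlled* if it is at most $C\delta^\gamma$ throughout $\mathcal M_B$, for some $\gamma=\gamma(d,\beta)>0$. Call two laws *close* if their $\mathsf W_1$ distance is controlled. Assume inductively that the laws of $X_{<j}$ and $X'_{<j}$ are close. Put
$$H^*=f^*_j(F_{\mathrm{pa}(j)}),\qquad H=f_j(F_{\mathrm{pa}(j)}),\qquad D=H^*-H .$$

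*The mechanism.* Since $f_j$ is Lipschitz, the laws of $(F_i,F_j)$ and $(F_i,H+e_j)$ are close for each parent $i$. Form $\Phi$ and $\Psi$ as in Lemma 4, with $X=F_i$ and $Z=F_j$. Their norms are uniformly bounded. Each has a law close to that of the middle term in (1), so $\mathrm{disc}(\Phi,\Psi)$ is controlled.

Apply Theorem 1(b) to a test function proportional to $y^2$ on the bounded range of $\Phi$ and $\Psi$. It shows that (9) is controlled, uniformly in $z$. Here $R=u_j+D$. If $u$ and $\tilde u$ differ in a single coordinate other than $j$, then (9) equals
$$2^{d+1}\big(F_i(u)-F_i(\tilde u)\big)\big(D(u)-D(\tilde u)\big).$$
Moreover, $|D(u)-D(\tilde u)|\le C\sum_{i\in\mathrm{pa}(j)}|F_i(u)-F_i(\tilde u)|$. Hence $|D(u)-D(\tilde u)|^2$ is controlled.

The function $D$ does not depend on $u_j$. Changing one coordinate at a time shows that $\sup_I|D-c|$ is controlled, where $c$ is any value of $D$. For a root, $D$ is already constant.

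*The noise.* It follows that the laws of $H^*+U_j$ and $H^*+e_j-c$ are close. Both $U_j$ and $e_j-c$ lie in $[-B',B']$, where $B'$ does not depend on $\nu$. Apply Lemma 5 to $H^*$ with $\theta=\pi/(2B')$. At frequency $k\theta$, the characteristic functions of $U_j$ and $e_j-c$ then differ by at most $Ck^{\kappa'+1}\delta^\gamma$.

A 1-Lipschitz function on $[-B',B']$ extends to a 1-Lipschitz function of period $4B'$. Its Fejér mean of order $K$ has uniform error at most $CK^{-1/2}$, and its nonconstant Fourier coefficients are bounded. Hence
$$\mathsf W_1(U_j,e_j-c)\le CK^{-1/2}+CK^{\kappa'+2}\delta^\gamma .$$
Choosing $K$ to be a small negative power of $\delta$ shows that this distance is controlled. The laws of $X_{\le j}$ and $X'_{\le j}$ are therefore close, which completes the induction and proves $\mathrm{err}\le C\delta^\gamma$.

(a) If $\pi_O\ge\pi_{\min}$ on the true support, Pinsker's inequality gives
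$$\mathrm{TV}(P_O,P'_O)\le\pi_{\min}^{-1}\int\pi_O\,d(P_O-P'_O)_+\le\pi_{\min}^{-1}\sqrt{\mathcal E/2}.$$
The variables are bounded, so $\delta\le C\sqrt{\mathcal E}$.

(b) Under MCAR, each node and edge is observed in a positive fraction of the records, and these observations are i.i.d. from its marginal. Partition the bounded support into squares of side $n^{-1/4}$. The $O(n^{1/2})$ cell probabilities are estimated with total error $O_P(n^{-1/4})$. Each empirical marginal is thus within $O_P(n^{-1/4})$ of the true one in $\mathsf W_1$.

Choose a model in $\mathcal M_B$ that minimizes, up to $1/n$, the largest $\mathsf W_1$ distance to these empirical marginals. The truth is a candidate, so the triangle inequality gives $\delta=O_P(n^{-1/4})$. ∎

### A.4 Sharpness of the Recovery Conditions

**Proof of Proposition 1.** In each construction, all mechanisms not mentioned are zero.

(a) If a node is unseen, shift it by a constant. If the pair $\{i,j\}$ is unseen, let the truth have $X_j=X_i+U_j$. Let the second model have independent variables, with $e_j\overset d=U_i+U_j$ and all other noise laws unchanged. The marginals agree on every set that omits $i$ or $j$. The joint laws differ, because $X_i$ and $X_j$ are dependent only in the first model.

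(b) Let $b$ be a nonzero $C^\infty$ function with compact support in $(0,1)$ and $b(1-t)=-b(t)$. Put
$$b_i(x)=b\big(\nu_i((-\infty,x])\big).$$
Then $b_i\in\mathcal C^{r+1}$ has compact support, and $b_i(U_i)$ is symmetric about zero. Compare the two models
$$X_j=\pm\prod_{i\in\mathrm{pa}(j)}b_i(X_i)+U_j .$$
They agree on every set that omits $j$. If a set omits a parent $i$, the sign is absorbed by the independent symmetric variable $b_i(X_i)$, so they agree there too. Their conditional means of $X_j$ given all its parents differ, so their joint laws differ. ∎
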